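\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Limits of Buffered Stochastic Gradient MCMC\\ for Switching Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buffering lets stochastic gradient MCMC read a short window of a time series at each step.
Aicher, Ma, Foti and Fox proved that the resulting bias decays geometrically when the smoothing kernels contract, and left switching linear dynamical systems (SLDSs) open.
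We show how much of this guarantee survives.
For a nondegenerate SLDS with contracting regimes or an injective emission matrix, the bias on data bounded by $M$ decays on a length scale of at most $e^{CM^2}$.
On an open set of parameters containing their own synthetic example, this is sharp up to the constant $C$ in the worst case over long series, for every estimator with a limited number of reads.
There, for long series of length $T$ with bounded empirical $p$th moment, $p>2$, the minimax bias with $W$ reads has order $T(\log W)^{1-p/2}$.
If the regimes contract only on average, no sublinear window need suffice.
We give a uniformly ergodic SLDS in which bias $o(T)$ on bounded data takes $\Omega(T)$ reads, and in which the buffered Langevin diffusion, run on Gaussian white noise, misses the posterior for every window of length $o(T)$.
Our lower bounds use data that are not drawn from the fitted model.
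\end{abstract}

\section{Introduction}

Each evaluation of the score of a state space model takes a pass over the whole series.
Stochastic gradient MCMC (SGMCMC)~\cite{welling} avoids this cost by sampling a subsequence and smoothing over it together with a \emph{buffer} of $B$ points on each side~\cite{ma,aicher}.
Aicher, Ma, Foti and Fox~\cite{aicher} bound the error of this estimator by a geometric function of $B$, provided the smoothing kernels contract.
Their bounds hold for every observed sequence, and their contraction constants for hidden Markov and linear Gaussian models depend on the parameter alone.
Accuracy $\epsilon$ then calls for a buffer of order $\log(1/\epsilon)$.
Later work extends the analysis to log-concave models~\cite{aicher2}.

The remaining model class in~\cite{aicher} is the switching linear dynamical system (SLDS), which is not log-concave.
The authors use buffering for it with empirical success but give no error bound.
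They suggest that contraction might be derived from the conditions of Cloez and Hairer~\cite{cloez}, which ask that the regimes contract on average.

In this work, we show that the guarantee changes form when every regime contracts, and can disappear when the regimes contract only on average.
All our models have a positive transition matrix and nonsingular noise.
\begin{enumerate}
\item If all regimes contract, or the emission matrix is injective, then the buffering error on data bounded by $M$ decays on a scale of at most $e^{CM^2}$ (Theorem~\ref{thm:upper}).
\item Near the synthetic SLDS of~\cite{aicher}, no estimator improves this order of growth on long worst-case series, however it selects the observations that it reads (Theorem~\ref{thm:lower}).
Under an empirical $p$th moment bound with $p>2$, bias $\epsilon T$ takes $\exp(\Theta(\epsilon^{-2/(p-2)}))$ reads, and buffering attains this (Corollary~\ref{cor:minimax}).
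\item There is a three-regime SLDS that contracts on average and is uniformly ergodic, in which bias $o(T)$ on bounded data takes $\Omega(T)$ reads.
When one variance in this model is fitted to white noise, the buffered Langevin diffusion is nearly singular to the posterior unless the window is a constant fraction of the series (Theorem~\ref{thm:linear}).
\end{enumerate}

The closest positive results are the forgetting theorems of Kleptsyna and Veretennikov~\cite{kv} and Douc, Fort, Moulines and Priouret~\cite{douc}.
The latter allow misspecified data under a joint condition on the likelihood and a drift function.
Theorem~\ref{thm:upper} is a two-sided version of their two-copy argument, in which we track the size of the data precisely enough to match the lower bound.
For data drawn from the model, an ergodic signal with nondegenerate observations has a stable filter~\cite{vh09}.
The counterexamples to forgetting that we know use noiseless observations~\cite{kaijser} or infinite-dimensional states~\cite{vh12,rvh}.
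Ours have Gaussian noise and at most four continuous state variables, and use misspecified data instead.
Limits of subsampling MCMC for independent data are studied in~\cite{johndrow}.
We know of no earlier lower bound for subsampled gradients in SLDSs.

Section~\ref{sec:background} recalls the model and the buffered estimator, and Section~\ref{sec:framework} defines the estimators covered by our lower bounds.
Section~\ref{sec:bounds} proves the upper bound, and Section~\ref{sec:models} analyzes the two examples.
The lemmas of Sections~\ref{sec:bounds} and~\ref{sec:models} are proved in the Supplement.

\section{Background}
\label{sec:background}

\subsection{Switching Linear Dynamical Systems}
Let $\cT=\{1,\dots,T\}$.
An SLDS has latent states $u_t=(x_t,z_t)$, where $x_t$ is a real vector and the \emph{regime} $z_t$ takes finitely many values.
Its joint density is
\begin{equation}
p(y,u\mid\theta)=p_0(u_0)\prod_{t\in\cT}\Pi_{z_{t-1},z_t}\,\cN(x_t\mid A_{z_t}x_{t-1},Q_{z_t})\,\cN(y_t\mid Hx_t,R).
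\end{equation}
We call it \emph{nondegenerate} if $\Pi$ has positive entries and $R$ and all $Q_k$ are positive definite.
The parameter $\theta$ consists of the entries of the $A_k$ and $H$, together with fixed smooth coordinates for $\Pi$, the $Q_k$ and $R$.
As in~\cite{aicher}, $p_0$ does not vary with $\theta$.
If $\nu$ is the stationary law of $\Pi$, the discrete-time form of the criterion in~\cite[Theorem 1.4]{cloez} is
\begin{equation}
\label{eq:ch}
\sum_k\nu_k\log\|A_k\|<0.
\end{equation}
All norms are Euclidean or the induced operator norm.

For an interval $I\subset\cT$, let $\E_I$ and $\Pr_I$ refer to the posterior of the latent states given $y_I$, when the state just before $I$ has law $p_0$.
Put $h_t=\nabla_\theta\log p(y_t,u_t\mid u_{t-1},\theta)$.
Fisher's identity gives the score as
\begin{equation}
g(y)=\nabla_\theta\log p(y\mid\theta)=\sum_{t\in\cT}\E_\cT h_t.
\end{equation}

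\subsection{Buffered Stochastic Gradient MCMC}
Split $\cT$ into $T/S$ intervals of length $S$ and draw one of them, $\cS$, uniformly.
Let $\cS^*$ be the set of times in $\cT$ within distance $B$ of $\cS$.
The unbiased and buffered estimators of~\cite{aicher} are
\begin{equation}
\bar g=\frac TS\sum_{t\in\cS}\E_\cT h_t,\qquad
\tilde g=\frac TS\sum_{t\in\cS}\E_{\cS^*}h_t.
\end{equation}
We write $\langle\cdot\rangle$ for the average over $\cS$, so that $\langle\bar g\rangle=g$.
Expectations within the window are taken to be exact.
Under a flat prior, buffered stochastic gradient Langevin dynamics discretizes the \emph{buffered Langevin diffusion}, which has drift $\langle\tilde g\rangle$ and diffusion coefficient $\sqrt2$.

Throughout, $c$ and $C$ are positive constants that may change from line to line.
They may depend on the model and on the moment order $p$, but not on $T,S,B,W,M$ or the data.

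\section{General Framework}
\label{sec:framework}

A \emph{$W$-read estimator} is a randomized procedure that knows the model, $\theta$ and $T$, inspects at most $W$ of the $y_t$, and returns an integrable vector $\hat g$.
It may choose the times adaptively and anywhere in the series.
Its variance and running time are unrestricted.
Its \emph{bias} at $y$ is $\|\E\hat g(y)-g(y)\|$.
The buffered estimator is an example with $W=S+2B$.

We bound the bias by the polynomial method~\cite{nisan}.
For odd $\ell$ and $b\in\{\pm1\}^\ell$, let $\Maj(b)=\ind\{\sum_jb_j>0\}$.
Paturi~\cite{paturi} proved that a real polynomial within $1/3$ of $\Maj$ on all of $\{\pm1\}^\ell$ has degree at least $c_\star\ell$, for an absolute constant $c_\star>0$.

\begin{lemma}
\label{lem:poly}
Let $y^b$, $b\in\{\pm1\}^\ell$, be series in which each $y_t^b$ depends on at most one coordinate of $b$.
Suppose that a $W$-read estimator and an affine functional $\mathcal L$ satisfy $|\mathcal L(\E\hat g(y^b))-\Maj(b)|\le1/3$ for all $b$.
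Then $W\ge c_\star\ell$.
\end{lemma}
\begin{proof}
Once the random choices are fixed, $\mathcal L(\hat g(y^b))$ is computed by a decision tree of depth at most $W$ in $b$.
It is therefore a polynomial of degree at most $W$.
These polynomials form a finite-dimensional space, which also contains the expectation.
\end{proof}

It thus suffices to find data on which the score computes a majority of many bits.

\section{Buffered Gradient Estimator Error Bounds}
\label{sec:bounds}

We first show what buffering does achieve.

\begin{theorem}
\label{thm:upper}
Consider a nondegenerate SLDS in which either $\max_k\|A_k\|<1$ or $H$ is injective.
Under $p_0$, let $x_0\sim\cN(0,V)$ with $V\succ0$, independently of $z_0$.
\begin{enumerate}
\item[(a)] Let $\max_t\|y_t\|\le M$ with $M\ge1$, and put $\tau=e^{CM^2}$. For every interval $\cS$ and every $B\ge0$,
\[
\sum_{t\in\cS}\|\E_\cT h_t-\E_{\cS^*}h_t\|\le\tau e^{-B/\tau}.
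\]
In particular, $\|\bar g-\tilde g\|\le(T/S)\,\tau e^{-B/\tau}$.
\item[(b)] Let $p>2$ and $\mathcal Y_p=\{y:\sum_t\|y_t\|^p\le T\}$. For $y\in\mathcal Y_p$ and $B\ge2$,
\[
\langle\|\bar g-\tilde g\|\rangle\le CT(\log B)^{1-p/2}.
\]
\end{enumerate}
\end{theorem}

We control $x$ uniformly over regime sequences in Section~\ref{sec:gauss}, compare the two posteriors in Section~\ref{sec:local}, and conclude in Section~\ref{sec:proofupper}.

\subsection{Conditioning on the Regimes}
\label{sec:gauss}
Given $y_I$ and $z$, the path $x$ is Gaussian.
We write $m$ for its mean and $\Gamma$ for its covariance, with blocks $m_t$ and $\Gamma_{st}$.

\begin{lemma}
\label{lem:gauss}
Under the assumptions of Theorem~\ref{thm:upper}, there is $\rho\in(0,1)$ with $\|\Gamma_{st}\|\le C\rho^{|s-t|}$ for all $I$ and $z$.
For $t\in\mathbb Z$, put $e_t=1+\sum_{s\in\cT}\rho^{|s-t|}\|y_s\|^2$.
\begin{enumerate}
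\item[(i)] We have $\E_I\|h_t\|^2\le Ce_t^2$. For every set $F$ of times on the path,
\[
\Pr\nolimits_I\Big(\sum_{s\in F}\|x_s\|^2>C\sum_{s\in F}e_s\Big)\le e^{-|F|}.
\]
\item[(ii)] Consider two triples $(I,y,z)$ with data bounded by $M$. Suppose that both intervals contain $[t-d,t+d]$ and that their data and regimes agree there. Then their values of $m_t$ differ by at most $CM\rho^d$, and their values of $\Gamma_{tt}$ and $\Gamma_{t,t-1}$ by at most $C\rho^d$. This includes $I=\mathbb Z$, where $m$ and $\Gamma$ are defined by the bi-infinite precision matrix.
\end{enumerate}
The constants are locally uniform in $\theta$.
\end{lemma}

\subsection{Decay in terms of Local Energy}
\label{sec:local}
The rate of forgetting near $t$ is governed by the average of $e_s$ around $t$.

\begin{lemma}
\label{lem:local}
Under the assumptions of Theorem~\ref{thm:upper}, let $t\in I$ and $d\ge0$ satisfy $[t-d,t+d]\cap\cT\subset I$.
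Let $\bar e_t$ be the average of $e_s$ over $|s-t|\le d$. Then
\[
\|\E_\cT h_t-\E_Ih_t\|\le Ce_t\exp\big(-d\,\exp(-C\bar e_t)\big).
\]
\end{lemma}

\subsection{Proof of the Upper Bound}
\label{sec:proofupper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Here $e_t\le CM^2$ for all $t$.
If $t$ is at distance $j$ from the nearer end of $\cS$, Lemma~\ref{lem:local} applies with $d=B+j$.
With $\tau_0=e^{CM^2}$, the sum is at most
\[
CM^2\sum_{j\ge0}e^{-(B+j)/\tau_0}\le2CM^2\tau_0e^{-B/\tau_0}.
\]
Enlarging the constant in the exponent gives the claim.

(b) Apply Lemma~\ref{lem:local} with $d=B$ at every $t$.
The exponential factor is at most $e^{-\sqrt B}$ when $C\bar e_t\le\frac12\log B$, and at most $1$ otherwise.
Since $\bar e_t\ge1$, in both cases it is at most $C(\bar e_t/\log B)^{p/2-1}$. Hence
\[
\langle\|\bar g-\tilde g\|\rangle\le C(\log B)^{1-p/2}\sum_{t\in\cT}e_t\,\bar e_t^{\,p/2-1}.
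\]
Both $e-1$ and $\bar e-1$ are convolutions of $(\|y_t\|^2)$ with kernels of bounded mass.
Young's inequality gives $\sum_{t\in\cT}(e_t^{p/2}+\bar e_t^{\,p/2})\le CT$, and H\"older's inequality then bounds the sum above by $CT$.
\end{proof}

\section{Example Models}
\label{sec:models}

Our first example shows that Theorem~\ref{thm:upper} is sharp.
Our second shows that its hypothesis cannot be weakened to Eq.~\eqref{eq:ch}.

\subsection{Switching Rotations}
\label{sec:rot}

Identify $\mathbb R^2$ with $\mathbb C$ and put $\omega=e^{i\pi/4}$.
The synthetic SLDS of~\cite[Section 6.2.2]{aicher} has two regimes, which we label $\pm1$, and parameter $\theta^\circ$ given by
\[
A_{\pm1}=0.9\,\omega^{\pm1},\qquad Q_{\pm1}=R=0.1\,I_2,\qquad H=I_2,\qquad
\Pi=\begin{bmatrix}0.9&0.1\\0.1&0.9\end{bmatrix}.
\]
We take $p_0$ to be its stationary law: $z_0$ is uniform and independent of $x_0\sim\cN(0,\frac{10}{19}I_2)$.

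\begin{theorem}
\label{thm:lower}
There are an open neighborhood $\mathcal U$ of $\theta^\circ$ and $c>0$ such that the following holds for all $\theta\in\mathcal U$ and $M\ge1$.
If
\[
1\le W\le c\min\{\sqrt T,\ e^{cM^2}\},
\]
then every $W$-read estimator has bias at least $cM^2T$ at some $y$ with $\max_t\|y_t\|\le M$.
\end{theorem}

The score itself is $O(M^2T)$, so in this range no estimator is more than a constant factor better than returning zero.
In particular, no error bound of the form $T\operatorname{poly}(M)L^B$ holds with $L<1$ independent of the data.
We take $\mathcal U$ small enough that Theorem~\ref{thm:upper} applies on it.

\begin{corollary}
\label{cor:minimax}
Let $\theta\in\mathcal U$ and $p>2$. For $W\ge5$ and $T\ge W^C$,
\[
c\,T(\log W)^{1-p/2}\le\inf_{\hat g}\sup_{y\in\mathcal Y_p}\|\E\hat g(y)-g(y)\|\le C\,T(\log W)^{1-p/2},
\]
where the infimum is over $W$-read estimators.
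The buffered estimator with $S=1$ and $B=\lfloor(W-1)/2\rfloor$ attains the upper bound.
\end{corollary}

\subsubsection{Two Competing Phases}
A large signal that does not rotate is best explained by alternating the two rotations, and there are two ways to alternate.
For $M\ge1$ and $|\eta_t|\le1$, consider the data
\begin{equation}
\label{eq:data}
y_t=M(2+i\eta_t)\ \text{ for even }t,\qquad y_t=M\ \text{ for odd }t.
\end{equation}
Write $\Psi(\theta,\eta,z)=\log p(y,z\mid\theta)$ for $z=z_{0:T}$.
A scalar $\eta$ stands for the constant sequence.

The \emph{phase} at time $t$ is $\sigma_t=(-1)^tz_t$.
A \emph{wall} is a time $t\in\cT$ with $z_t=z_{t-1}$, that is, a change of phase.
Let $N=N(z)$ be the number of walls, and let $T_\sigma=T_\sigma(z)$ be the number of $t\in\cT$ with phase $\sigma$.
Let $z^+$ and $z^-$ be the two sequences without walls.

\begin{lemma}
\label{lem:walls}
For all $z$ and both signs $\sigma$,
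\[
\Psi(\theta^\circ,0,z)-\Psi(\theta^\circ,0,z^\sigma)\le-cM^2(N-2)+N\log9.
\]
\end{lemma}

Away from the walls, each derivative of $\Psi$ is a sum of contributions determined by the phase.

\begin{lemma}
\label{lem:phases}
For $(\theta,\eta)$ in a neighborhood of $(\theta^\circ,0)$ that does not depend on $M$, with $\eta$ scalar, there are vectors $G^\pm(\theta,\eta)$ and scalars $F^\pm(\theta,\eta)$, continuous and of size $O(M^2)$, such that
\begin{align}
\label{eq:G}
\nabla_\theta\Psi&=T_+G^++T_-G^-+O(M^2(N+1)),\\
\label{eq:F}
\sum_{t\text{ even}}\Big|\frac{\partial\Psi}{\partial\eta_t}-F^{\sigma_t}\Big|&=O(M^2(N+1)).
\end{align}
Moreover, $F^+-F^-\ge cM^2$ and $\|G^+-G^-\|\ge cM^2$.
Changing each $\eta_t$ by at most $\epsilon$ changes $\nabla_\theta\Psi$ by $O(\epsilon M^2T)$.
\end{lemma}

\subsubsection{Proof of the Lower Bound}
We tune the data so that the two phases tie, and let a majority vote break the tie.
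The counting of walls is a Peierls argument~\cite{peierls}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The data in Eq.~\eqref{eq:data} are bounded by $3M$, which only affects the final constant.
If that constant is small, the condition on $W$ forces $M$ and $T$ to be large, so we may assume that they are.

\emph{Step 1: tying the phases.}
Let $\|\theta-\theta^\circ\|\le\delta$.
Integrate Eq.~\eqref{eq:G} along the segment from $\theta^\circ$ to $\theta$, and then Eq.~\eqref{eq:F} from $0$ to $\eta$.
The number of even times with phase $\sigma$ is $T_\sigma/2+O(N+1)$, so
\[
\Psi(\theta,\eta,z)-\Psi(\theta^\circ,0,z)=\sum_\sigma T_\sigma\Phi^\sigma(\eta)+O\big((\delta+|\eta|)M^2(N+1)\big),
\]
where
\[
\Phi^\sigma(\eta)=\int_{\theta^\circ}^{\theta}G^\sigma(\theta',0)\cdot d\theta'+\frac12\int_0^\eta F^\sigma(\theta,\eta')\,d\eta'.
\]
The difference $\Phi^+-\Phi^-$ is $O(\delta M^2)$ at $\eta=0$ and has derivative at least $cM^2$.
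For small $\delta$ it therefore vanishes at some $\eta_*=O(\delta)$.
There the sum over $\sigma$ does not depend on $z$.
For small $\delta$ and large $M$, Lemma~\ref{lem:walls} gives, for both signs $\sigma$,
\begin{equation}
\label{eq:tied}
\Psi(\theta,\eta_*,z)-\Psi(\theta,\eta_*,z^\sigma)\le-cM^2N+CM^2.
\end{equation}
From now on $F^\pm$ and $G^\pm$ are evaluated at $(\theta,\eta_*)$.

\emph{Step 2: breaking the tie.}
Let $\epsilon$ be a small constant and let $\ell$ be odd.
Extend $b\in\{\pm1\}^\ell$ periodically, and let $y^b$ be the data with $\eta_{2j}=\eta_*+\epsilon b_j/\ell$.
Let $\bar b$ be the mean of $b$ and $s$ its sign, so that $|\bar b|\ge1/\ell$.

The function $\Psi$ is quadratic in $y$, with Hessian bounded by $\|R^{-1}\|$.
On each of the at most $N+1$ runs of constant phase, the sum of the $b_j$ is $\bar b$ times half the length of the run, up to $O(\ell)$.
By Eq.~\eqref{eq:F}, the perturbation therefore changes $\Psi$ by
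\[
\frac{\epsilon\bar b}{2\ell}(T_+F^++T_-F^-)+O\big(\epsilon M^2(N+1)+\epsilon^2M^2T/\ell^2\big).
\]
Subtract the same expression for $z^s$ and use Eq.~\eqref{eq:tied}.
For small $\epsilon$,
\[
\log\Pr(z\mid y^b)\le M^2\Big[-2c_1N-\frac{c_1\epsilon}{\ell^2}T_{-s}+C+\frac{C\epsilon^2T}{\ell^2}\Big],
\]
with $c_1>0$ and $C$ independent of $\epsilon$.
Since $\sum_ze^{-c_1M^2N}=2(1+e^{-c_1M^2})^T$, we obtain
\[
\log\E\Big[e^{c_1M^2(N+\epsilon T_{-s}/\ell^2)}\Bigm|y^b\Big]\le CM^2\Big(1+\frac{\epsilon^2T}{\ell^2}\Big)+Te^{-c_1M^2}.
\]
Let $\ell$ be the largest odd integer with $\ell^2\le\epsilon^2\min\{T,e^{c_1M^2}\}$.
The right side is then at most $CM^2\epsilon^2T/\ell^2$, and Jensen's inequality gives
\begin{equation}
\label{eq:few}
\E[N+1+T_{-s}\mid y^b]\le C\epsilon T.
\end{equation}

\emph{Step 3: reading off the majority.}
Fisher's identity gives $g(y^b)=\E[\nabla_\theta\Psi\mid y^b]$.
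By Lemma~\ref{lem:phases} and Eq.~\eqref{eq:few},
\[
g(y^b)=TG^s+O(\epsilon M^2T).
\]
Define
\[
\mathcal L(w)=\frac{(w-TG^-)\cdot(G^+-G^-)}{T\|G^+-G^-\|^2}.
\]
For small $\epsilon$ we have $|\mathcal L(g(y^b))-\Maj(b)|\le1/6$.
If an estimator has bias at most $T\|G^+-G^-\|/6$ at every $y^b$, Lemma~\ref{lem:poly} gives $W\ge c_\star\ell$.
The theorem follows from the choice of $\ell$ and from $\|G^+-G^-\|\ge cM^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bound is Theorem~\ref{thm:upper}(b).
For the lower bound, let $c\le1$ be the constant of Theorem~\ref{thm:lower}.
Put $M^2=c^{-1}\log(W/c)$ and $T'=\lfloor T/M^p\rfloor$.
Any series $y'$ of length $T'$ bounded by $M$ can be padded with zeros to give $y\in\mathcal Y_p$.
Theorem~\ref{thm:upper}(a), applied with $B=0$ to the two pieces, gives
\[
\|g(y)-g(y')-g(0)\|\le2e^{CM^2},
\]
where $g(0)$ is the score of $T-T'$ zeros.
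If $\hat g$ is a $W$-read estimator for $y$, then $\hat g(y)-g(0)$ is one for $y'$.
When $T$ exceeds a large enough power of $W$, we have $W\le c\sqrt{T'}$ and $2e^{CM^2}\le cM^2T'/2$.
By Theorem~\ref{thm:lower}, the bias of $\hat g$ at some padded series is at least $cM^2T'/2$, which has order $T(\log W)^{1-p/2}$.
\end{proof}

\subsection{Hidden Registers}
\label{sec:reg}

In the previous example a change of phase has a fixed cost.
We now make the cost grow with the time since the last change.
Interactions that depend on run lengths are a classical source of one-dimensional phase transitions~\cite{fisher}.
Here they arise from the variance that accumulates in an unobserved coordinate.

The regimes are $0,1,2$, and every entry of $\Pi$ is $1/3$.
The state is $x_t=(o_{t,1},r_{t,1},o_{t,2},r_{t,2})$, and we observe $y_{t,j}=o_{t,j}+\cN(0,1)$ for $j=1,2$.
The \emph{output} $o_{t,j}$ and the \emph{register} $r_{t,j}$ evolve as follows, with independent noises.
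\begin{center}
\begin{tabular}{lll}
\toprule
Regime & $o_{t,j}$ & $r_{t,j}$\\
\midrule
$z_t=j$ & $\cN(0,v-1)$ & $1.1\,r_{t-1,j}+\cN(0,\Lambda)$\\
$z_t=3-j$ & $\frac12r_{t-1,j}+\cN(0,1)$ & $\cN(0,4)$\\
$z_t=0$ & $\frac12r_{t-1,j}+\cN(0,1)$ & $\cN(0,\Lambda)$\\
\bottomrule
\end{tabular}
\end{center}
Here $v\in[1.8,2.2]$ and $\Lambda$ is a large fixed number.
Thus register $j$ grows while $z_t=j$, and is otherwise read out and erased.

This SLDS is nondegenerate.
It has $\frac13\sum_k\|A_k\|^2=0.89$, so Eq.~\eqref{eq:ch} holds by Jensen's inequality.
The latent chain is uniformly ergodic, because two consecutive visits to regime $0$ erase the whole state.
We take $p_0$ to be the stationary law.
Its dependence on $v$ is confined to the outputs at time $0$, which affect no observation, so we can fix it at $v=2$.
In this subsection, the constants do not depend on $\Lambda$ or $v$.

\begin{theorem}
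\label{thm:linear}
The following hold for all sufficiently large $\Lambda$.
\begin{enumerate}
\item[(a)] For every $v\in[1.8,2.2]$ and $1\le W\le cT$, every $W$-read estimator of the full score has bias at least $cT$ at some $y$ with $\max_t\|y_t\|\le1$.
\item[(b)] Let only $v$ be unknown, with a uniform prior on $[1.8,2.2]$, and let the $y_t$ be i.i.d.\ $\cN(0,2I_2)$. Let
\[
\tilde p(v\mid y)\propto\exp\int_{2}^{v}\langle\tilde g(v')\rangle\,dv'
\]
be the invariant density of the buffered Langevin diffusion, reflected at the endpoints. For all $S$ dividing $T$ and all $B\ge0$,
\[
\E\,d_{\mathrm{TV}}\big(\tilde p(\cdot\mid y),\,p(\cdot\mid y)\big)\ge1-C\Lambda^{-1/4}-C\sqrt{(S+2B)/T}.
\]
\end{enumerate}
\end{theorem}

For a suitable fixed $\Lambda$, the expected distance in (b) thus eventually exceeds $0.99$ along every sequence of windows with $S+2B=o(T)$.

\subsubsection{A Posterior That Does Not Switch}
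Call $t$ \emph{calm} if $z_t=z_{t-1}\ne0$, and a \emph{switch} otherwise. Put
\[
D_t=y_{t,2}^2-y_{t,1}^2,\qquad D_I=\sum_{t\in I}D_t,\qquad \beta=\frac1{2v}-\frac16\in\Big[0.06,\frac19\Big].
\]
On any window, the posterior is close to a mixture of the constant paths $z\equiv1$ and $z\equiv2$.

\begin{lemma}
\label{lem:frozen}
Let $I=\{1,\dots,n\}$ and $\mu_1=1-\mu_2=(1+e^{-\beta D_I})^{-1}$.
Given that $I$ contains no switch, the path $z\equiv k$ has posterior probability $\mu_k$, for $k=1,2$.
There are $\zeta_j\ge0$, depending on the data only through $y_{1:j}$, such that for $t\in I$ and $k=1,2$,
\begin{align}
\label{eq:switch}
\Pr\nolimits_I(\text{a switch at some time}\ge t)&\le\sum_{j=t}^n\zeta_j,\\
\label{eq:marg}
|\Pr\nolimits_I(z_t=k)-\mu_k|&\le e^{-\beta|D_I|/2}\sum_{j=1}^n\zeta_j+\sum_{j=t}^n\zeta_j.
\end{align}
Let $\lambda=1.04/\sqrt{1.1}<1$ and let $\Lambda$ be large.
If all $\|y_t\|^2\le1/2$, then $\zeta_j\le C\Lambda^{-1/4}\lambda^j$.
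If the $y_t$ are i.i.d.\ $\cN(0,2I_2)$, then $\E[(1+\|y_t\|^2)\zeta_j]\le C\Lambda^{-1/4}\lambda^j$ for all $t$ and $j$.
\end{lemma}

Each window therefore tends to assign the variance $v$ to whichever channel happens to be quieter in that window.
The next lemma measures this selection effect.

\begin{lemma}
\label{lem:select}
Let the $y_t$ be i.i.d.\ $\cN(0,2I_2)$ and let $W=S+2B$.
Summing over all $T/S$ subsequences, put
\[
U=\sum_\cS\sum_{t\in\cS}D_t\tanh(\beta D_{\cS^*}/2).
\]
Then $\E U\ge cT/\sqrt W$ and $\Var U\le CT$.
\end{lemma}

The last lemma turns a bound on a drift into a bound on a density.

\begin{lemma}
\label{lem:density}
Let $0<\delta\le w_1$, and let $f$ be a random, positive, continuously differentiable probability density on an interval containing $[0,w_1]$.
Suppose that $(\log f)'(w)\le T(-w/10+\cE(w))$ on $[0,w_1]$, where $\cE(w)\ge0$ and $\E\,\cE(w)\le\epsilon$.
Then $\E\int_{\delta/2}^{w_1}f\le C(\epsilon+T^{-1/2})/\delta$.
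\end{lemma}

\subsubsection{Proof of the Linear Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
(a) Let $\ell$ be the largest odd integer not exceeding $T/200$, and give each bit $b_j$ its own $200$ times.
At these times put $y_t=(0,2^{-1/2})$ if $b_j=1$, and $y_t=(2^{-1/2},0)$ otherwise.
Put $y_t=0$ at the remaining times.
Then $D_\cT=100\sum_jb_j$, so $|\mu_1-\Maj(b)|\le e^{-6}$.

Differentiate along $\Pi_{11}=e^\psi/(e^\psi+2)$, $\Pi_{10}=\Pi_{12}=1/(e^\psi+2)$ at $\psi=0$.
The corresponding component of $h_t$ is $\ind\{z_{t-1}=1\}(\ind\{z_t=1\}-\frac13)$.
By Lemma~\ref{lem:frozen}, this component of the score is $\frac23T(\mu_1+O(\Lambda^{-1/4}))$.
If it is estimated with bias at most $T/10$ for every $b$, then $3/(2T)$ times the mean estimate is within $1/3$ of $\Maj(b)$.
Lemma~\ref{lem:poly} gives $W\ge c_\star\ell$.

(b) We may assume that $W=S+2B\le T$.
Given $z$ with $z_t=k\ne0$, the output $o_{t,k}$ affects only $y_{t,k}$, whose variance is $v$.
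So the derivative in $v$ satisfies
\[
\E_Ih_t=\sum_{k=1}^2\Pr\nolimits_I(z_t=k)\frac{y_{t,k}^2-v}{2v^2}
=\frac1{2v^2}\Big[\frac{\|y_t\|^2}2-v-\frac{D_t}2\tanh\frac{\beta D_I}2+\xi_t\Big],
\]
where $\xi_t$ is the error from replacing $\Pr_I(z_t=k)$ by $\mu_k$.

By the Berry--Esseen theorem, a sum of $n'$ of the $D_s$ falls in any given unit interval with probability at most $C(n'+1)^{-1/2}$.
Let $|I|=n$, and let $t$ be the $i$th point of $I$.
For the $j$th term of the first sum in Eq.~\eqref{eq:marg}, condition on $y_t$ and on the first $j$ observations in $I$.
The conditional mean of $e^{-\beta|D_I|/2}$ is then at most $C(n-j+1)^{-1/2}$.
Lemma~\ref{lem:frozen} gives
\begin{equation}
\label{eq:xi}
\E|\xi_t|\le C\Lambda^{-1/4}\Big(\sum_{j=1}^n\frac{\lambda^j}{\sqrt{n-j+1}}+\lambda^i\Big)\le C\Lambda^{-1/4}(n^{-1/2}+\lambda^i).
\end{equation}

Every buffered window has length at least $W/2$.
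If it is not truncated on the left, $i$ runs over $B+1,\dots,B+S$, and otherwise $i=t$.
The average of $\lambda^i$ over $t\in\cT$ is thus at most $C(\lambda^B/S+1/T)\le C/W$.
Combining Eq.~\eqref{eq:xi} with Lemma~\ref{lem:select} gives
\begin{equation}
\label{eq:drift}
\langle\tilde g(v)\rangle=\frac T{2v^2}\big[2-v-\kappa(v)+\cE_1(v)\big],\qquad
\E|\cE_1(v)|\le\frac C{\sqrt T}+\frac{C\Lambda^{-1/4}}{\sqrt W}.
\end{equation}
Here $\kappa(v)=\E U/(2T)\ge\delta:=c/\sqrt W$, and we take $c\le0.1$.
For the exact score, use $I=\cT$ and $\E|D_\cT|\le C\sqrt T$ to get
\begin{equation}
\label{eq:score}
g(v)=\frac T{2v^2}\big[2-v+\cE_2(v)\big],\qquad \E|\cE_2(v)|\le\frac C{\sqrt T}.
\end{equation}

Note that $1/10\le1/(2v^2)\le1$.
Apply Lemma~\ref{lem:density} to Eq.~\eqref{eq:drift} with $w=v-2+\delta$, and to Eq.~\eqref{eq:score} with $w=2-v$. This gives
\begin{align*}
\E\,\tilde p(v\ge2-\delta/2\mid y)&\le C\Lambda^{-1/4}+C\sqrt{W/T},\\
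\E\,p(v<2-\delta/2\mid y)&\le C\sqrt{W/T}.
\end{align*}
The event $\{v\ge2-\delta/2\}$ separates the two laws as claimed.
\end{proof}

\subsection{Relaxations of Assumptions}
The cap on reads in Theorems~\ref{thm:lower} and~\ref{thm:linear}(a) can be replaced by a bound on their mean, if the second moment is controlled.
This covers estimators made unbiased by random truncation~\cite{rhee}.
Suppose that on every series in the class, an estimator makes at most $\bar W$ reads on average and has $\E\|\hat g\|^2\le\varsigma^2T^2$.
Stop it and return zero when it asks for read number $W+1$.
By the Cauchy--Schwarz and Markov inequalities, this moves its mean by at most $\varsigma T\sqrt{\bar W/W}$.
For example, in Theorem~\ref{thm:linear}(a) with $T$ large, every unbiased estimator has $\varsigma^2\bar W\ge cT$.

Our bounds do not cover estimators that are given the result of a preliminary pass over the data, such as a control variate.

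\section{Conclusions}
For nondegenerate SLDSs with contracting regimes, buffering has a worst-case guarantee, but its length scale is exponential in the squared size of the data.
Near the synthetic example of~\cite{aicher}, this is unavoidable for estimators with a limited number of reads, and buffering is minimax optimal up to constants under moment conditions.
Contraction on average is not enough for any sublinear window, even when the latent chain is uniformly ergodic.

Two questions remain.
We have not bounded the error of the blocked Gibbs sampler that~\cite{aicher} runs inside each window, although Theorems~\ref{thm:lower} and~\ref{thm:linear}(a) apply to the resulting estimator.
The hard data in Theorem~\ref{thm:lower} are also finely tuned, and it would be useful to know how the length scale depends on $M$ when independent noise is added to them.

\clearpage
\appendix
\begin{center}
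\LARGE Supplement
\end{center}

\section{Proof of Lemmas in Section~\ref{sec:bounds}}

The first proof uses the standard argument for inverses of band matrices~\cite{demko}.

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $t_0$ be the time just before $I$.
The precision matrix $J=\Gamma^{-1}$ is block tridiagonal, with
\[
x^\top Jx=\|V^{-1/2}x_{t_0}\|^2+\sum_{t\in I}\Big(\|Q_{z_t}^{-1/2}(x_t-A_{z_t}x_{t-1})\|^2+\|R^{-1/2}Hx_t\|^2\Big),
\]
and $m_t=\sum_{s\in I}\Gamma_{ts}H^\top R^{-1}y_s$.
For $I=\mathbb Z$ we omit the first term.

Clearly $\|J\|\le C_0$ for a constant $C_0$.
If $H$ is injective, the first and last terms give $x^\top Jx\ge c\|x\|^2$.
If $\max_k\|A_k\|<1$, the same bound holds because the vector with entries $x_{t_0}$ and $x_t-A_{z_t}x_{t-1}$ has norm at least $(1-\max_k\|A_k\|)\|x\|$.
Therefore $\|\Gamma\|\le C$ and
\begin{equation}
\label{eq:neumann}
\Gamma=C_0^{-1}\sum_{j\ge0}(\mathrm{Id}-J/C_0)^j,\qquad\|\mathrm{Id}-J/C_0\|\le\rho_0<1.
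\end{equation}
The $j$th term has block bandwidth $j$, so $\|\Gamma_{st}\|\le C\rho_0^{|s-t|}$.
Fix $\rho\in(\rho_0,1)$.

(i) The Cauchy--Schwarz inequality gives $\|m_t\|^2\le Ce_t$.
Since $\|h_t\|\le C(1+\|x_{t-1}\|^2+\|x_t\|^2+\|y_t\|^2)$, the moment bound holds given $z$.
Given $z$, the sum $\sum_{s\in F}\|x_s-m_s\|^2$ is stochastically dominated by $\|\Gamma\|$ times a chi-squared variable with $|F|\dim x_t$ degrees of freedom.
It exceeds $C|F|$ with probability at most $e^{-|F|}$.
As $e_s\ge1$, the tail bound holds given $z$.
Now average over $z$.

(ii) Block row $t$ of the $j$th term in Eq.~\eqref{eq:neumann} involves only the regimes within distance $j+1$ of $t$, and it multiplies only the data within distance $j$.
So the terms with $j<d-1$ agree for the two triples.
Each other term contributes at most $C\rho_0^j$ to a block of $\Gamma$, and at most $CM(2j+1)\rho_0^j$ to $m_t$.
Summing over $j$ proves the claim.
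\end{proof}

The next proof combines the two-copy method of~\cite{kv,douc} with the exchange of paths used in disagreement percolation~\cite{berg}.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The case $d=0$ follows from Lemma~\ref{lem:gauss}(i), so let $d\ge1$.
By nondegeneracy, the latent transition density $q$ satisfies
\[
\phi(u_{s-1})\phi(u_s)\le q(u_{s-1},u_s)\le C,\qquad\text{where }\phi(x,z)=ce^{-C\|x\|^2}.
\]
Draw $u$ from $\Pr_\cT$ and $u'$ from $\Pr_I$, independently.
Given both paths, \emph{mark} each $s\in I$ independently with probability
\[
P_s=\frac{\phi(u_{s-1})\phi(u_s)\phi(u'_{s-1})\phi(u'_s)}{q(u_{s-1},u_s)\,q(u'_{s-1},u'_s)}.
\]
If $t-d\le0$, put $s_-=0$. Otherwise let $s_-$ be the last mark in $[t-d,t-1]$.
If $t+d>T$, put $s_+=T+1$. Otherwise let $s_+$ be the first mark in $[t+1,t+d]$.
Let $\Omega$ be the event that both exist.
It depends only on the marks.

On $\Omega$, exchange $u_s$ and $u'_s$ for $s_-\le s<s_+$.
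We check that this involution preserves the joint density of paths and marks.
The emission factors at the exchanged times are common to the two posteriors, and so is the factor $p_0$ if $s_-=0$.
For $s_-<s<s_+$, the factor joining $s-1$ to $s$ is symmetric in the two paths, whether or not $s$ is marked.
At a marked endpoint this factor is the numerator of $P_s$, which is unchanged when the paths are exchanged on one side only.

The involution exchanges $h_t(u)$ and $h_t(u')$, so these have the same integral over $\Omega$.
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:gauss}(i),
\begin{equation}
\label{eq:cs}
\|\E_\cT h_t-\E_Ih_t\|\le Ce_t\Pr(\Omega^c)^{1/2}.
\end{equation}

Consider a side on which a mark is needed.
We have $P_s\ge ce^{-C\chi_s}$, where $\chi_s=\|x_{s-1}\|^2+\|x_s\|^2+\|x'_{s-1}\|^2+\|x'_s\|^2$.
By Lemma~\ref{lem:gauss}(i) and $e_{s-1}\le e_s/\rho$, the average of $\chi_s$ over the $d$ candidate times is at most $C\bar e_t$, except with probability $2e^{-d}$.
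When it is, Jensen's inequality gives $\sum_sP_s\ge cd\exp(-C\bar e_t)$.
Hence
\[
\Pr(\Omega^c)\le4e^{-d}+2\exp\big(-cd\exp(-C\bar e_t)\big).
\]
Insert this in Eq.~\eqref{eq:cs}, and use $\bar e_t\ge1$ to absorb the constants.
\end{proof}

\section{Proof of Lemmas in Section~\ref{sec:rot}}

At $\theta^\circ$, the regimes can be removed by a rotation.
Put $Z_t=z_1+\dots+z_t$, $\tilde x_t=\omega^{-Z_t}x_t$ and $\tilde y_t=\omega^{-Z_t}y_t$.
The noise is isotropic.
So, given $z$, the real and imaginary parts of $(\tilde x,\tilde y)$ are independent copies of the scalar model
\[
\tilde x_t=0.9\,\tilde x_{t-1}+\cN(0,0.1),\qquad\tilde y_t=\tilde x_t+\cN(0,0.1).
\]
Let $\Gamma^\circ$ be the posterior covariance in this scalar model.
It does not depend on $z$.
Its inverse is tridiagonal, with off-diagonal entries $-9$ and interior diagonal entries $28.1$.
All terms of Eq.~\eqref{eq:neumann} are then entrywise nonnegative.
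Hence $\Gamma^\circ_{st}\ge0$ for all $s,t$, and $\Gamma^\circ_{st}\ge c$ when $|s-t|\le2$.

\begin{proof}[Proof of Lemma~\ref{lem:walls}]
For $\eta=0$ the data are real and at least $M$.
Integrating out $\tilde x$ gives, up to terms that do not depend on $z$,
\[
\log p(y\mid z,\theta^\circ)=100\sum_{1\le s<t\le T}\Gamma^\circ_{st}\,y_sy_t\cos\Big(\frac\pi4(Z_t-Z_s)\Big).
\]
The integer $Z_t-Z_s$ has the parity of $t-s$.
The cosine is thus at most $1$ for even $t-s$, and at most $\cos(\pi/4)$ for odd $t-s$.
Both $z^+$ and $z^-$ attain all these bounds simultaneously.
A wall at $t\ge3$ lowers the cosine for the pair $(t-2,t)$ from $1$ to $0$, at a cost of at least $cM^2$.
There are at least $N-2$ such walls.
Finally, the prior ratio $p(z)/p(z^\sigma)$ is $9^N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phases}]
By Fisher's identity,
\[
\nabla_\theta\Psi=\sum_t\E[h_t\mid y,z],\qquad
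\frac{\partial\Psi}{\partial\eta_t}=\E\Big[\frac{\partial}{\partial\eta_t}\log p(y_t\mid x_t,\theta)\Bigm|y,z\Big].
\]
Each of these conditional expectations is a polynomial of degree at most two in $(m_{t-1},m_t,y_t,M)$, plus a linear function of $\Gamma_{t-1,t-1}$, $\Gamma_{t,t-1}$ and $\Gamma_{tt}$.
The coefficients are bounded and depend on $z$ only through $(z_{t-1},z_t)$.
Changing each $\eta_t$ by at most $\epsilon$ changes each $y_t$ and $m_t$ by $O(\epsilon M)$ and leaves $\Gamma$ fixed.
This proves the last claim of the lemma.

Evaluate the same expressions for $I=\mathbb Z$, with the two-periodic data and $z=z^\sigma$.
Let $G^\sigma$ be the average of $\E[h_t\mid y,z]$ over one even and one odd $t$.
Let $F^\sigma$ be the value of the second expression at an even $t$.
If $t$ is at distance $d_t$ from the nearest wall or end of $\cT$, Lemma~\ref{lem:gauss}(ii) shows that the actual terms differ from their values in the pure phase $\sigma_t$ by $O(M^2\rho^{d_t})$.
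We have $\sum_t\rho^{d_t}\le C(N+1)$, and in each run of constant phase the numbers of even and odd times differ by at most one.
This proves Eqs.~\eqref{eq:G} and~\eqref{eq:F}.

In a pure phase, $m/M$ and $\Gamma$ do not depend on $M$, and they are continuous in $(\theta,\eta)$ by Eq.~\eqref{eq:neumann}.
So $G^\sigma/M^2$ and $F^\sigma/M^2$ are bounded and continuous, uniformly in $M\ge1$.
It remains to separate the two phases at $(\theta^\circ,0)$.

For $I=\mathbb Z$, let $\alpha_0$ and $\alpha_1$ be the sums of $10\,\Gamma^\circ_{0j}$ over even and odd $j$.
Applying the precision matrix to the constant and alternating sequences gives
\[
\alpha_0+\alpha_1=1/1.01,\qquad\alpha_0-\alpha_1=1/4.61,
\]
so $\alpha_0>\alpha_1>0$.
In phase $\sigma$, we have $Z_t=0$ for even $t$ and $Z_t=-\sigma$ for odd $t$.
The posterior means of $\tilde x_t$ are therefore
\[
\tilde m_{\rm even}=M(2\alpha_0+\alpha_1\omega^\sigma),\qquad
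\tilde m_{\rm odd}=M(2\alpha_1+\alpha_0\omega^\sigma).
\]
It follows that $F^\sigma=10M\operatorname{Im}\tilde m_{\rm even}=5\sqrt2\,\alpha_1\sigma M^2$, which separates $F^+$ from $F^-$.

Now differentiate along $A_{+1}=a\omega$ at $a=0.9$.
This component of $h_t$ is
\[
\ind\{z_t=1\}\big(10\operatorname{Re}(\tilde x_t\overline{\tilde x_{t-1}})-9|\tilde x_{t-1}|^2\big).
\]
Regime $+1$ occurs at even times in phase $+$, and at odd times in phase $-$.
The means in the two phases are complex conjugates, and the covariances are equal and translation invariant.
So only the squared mean in the last term differs, and this component of $G^+-G^-$ is
\[
\tfrac92\big(|\tilde m_{\rm even}|^2-|\tilde m_{\rm odd}|^2\big)=\tfrac{27}2(\alpha_0^2-\alpha_1^2)M^2\ge cM^2.\qedhere
\]
\end{proof}

\section{Proof of Lemmas in Section~\ref{sec:reg}}

\begin{proof}[Proof of Lemma~\ref{lem:frozen}]
Realize $p_0$ by running the chain from time $-\infty$, and condition on the entire regime sequence.
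A register is erased when it is read, so each noise variable enters at most one $y_{t,j}$.
The $y_{t,j}$ are therefore independent centered Gaussians, each with variance at least $1$.

At a calm time in regime $k$, the density of $y_t$ is
\[
f_k(y_t)=\cN(y_{t,k}\mid0,v)\,\cN(y_{t,3-k}\mid0,3).
\]
All paths $z_{0:n}$ have the same prior probability, and $f_1/f_2=e^{\beta D_t}$.
This proves the first claim.

Let $t\in I$ be a switch.
Let $s$ be the previous switch in $I$, or $s=0$ if there is none.
If $z_{t-1}=k\ne0$, then $z_s=\dots=z_{t-1}=k$, and register $k$ is read at time $t$ with variance at least $\Lambda\,1.1^{2(t-s-1)}$.
If $z_{t-1}=0$, then $s=t-1$, and a register with variance $\Lambda$ is read.
In both cases the density of $y_t$ is at most $\Lambda^{-1/2}1.1^{-(t-s)}$.
This bound does not involve the regimes before time $0$.

Give the path $z_{0:n}$ the \emph{class} $k=z_n$ if $z_n\ne0$, and the class $k=1$ otherwise.
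If its last switch is at $j$, all later times are calm in regime $k$.
Its likelihood divided by that of the constant path $k$ is thus at most
\[
w(z)=1.1^{-j}\prod_{t\le j\text{ calm}}\frac{f_{z_t}(y_t)}{f_k(y_t)}\prod_{t\le j\text{ switch}}\frac{\Lambda^{-1/2}}{f_k(y_t)}.
\]
Let $\zeta_j$ be the sum of $\sqrt{w(z)}$ over the paths whose last switch is at $j$.
Each such path has posterior probability at most $\min\{1,w(z)\}\le\sqrt{w(z)}$, which proves Eq.~\eqref{eq:switch}.

Write the total likelihood of class $k$ as $1+X_k$ times that of the constant path $k$.
Then $\sqrt{X_1+X_2}\le\sum_j\zeta_j$.
The posterior probability of class $k$ differs from $\mu_k$ by
\[
\frac{\mu_1\mu_2|X_1-X_2|}{1+\mu_1X_1+\mu_2X_2}\le\min\{1,e^{-\beta|D_I|}(X_1+X_2)\}\le e^{-\beta|D_I|/2}\sum_j\zeta_j.
\]
If no switch occurs at a time $\ge t$, then $z_t$ equals the class.
This proves Eq.~\eqref{eq:marg}.

In $\sqrt{w(z)}$, a calm time contributes $1$ or $e^{\pm\beta D_t/2}$, and a switch contributes at most $C\Lambda^{-1/4}e^{\|y_t\|^2/7}$.
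If $\|y_t\|^2\le1/2$, these are at most $e^{1/36}<1.03$ and $\gamma:=C\Lambda^{-1/4}$, respectively.
For i.i.d.\ $\cN(0,2I_2)$ data the factors are independent, with means at most $(1-4\beta^2)^{-1/2}<1.03$ and $\gamma$.
In that case the extra factor $1+\|y_t\|^2$ changes the bound for one time by a constant multiple.

A path is determined by $z_0$, its switch times, and its regimes at those times.
In both cases, the quantity to be bounded is therefore at most
\[
C\gamma\,(1.03+3\gamma)^{j-1}\,1.1^{-j/2}.
\]
This is at most $C\Lambda^{-1/4}\lambda^j$ once $3\gamma\le0.01$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
For $t\in\cS$, write $D_{\cS^*}=D_t+Z$.
The variable $D_t$ is symmetric and independent of $Z$, so
\[
\E\Big[D_t\tanh\frac{\beta D_{\cS^*}}2\Big]=\frac12\E\Big[D_t\Big(\tanh\frac{\beta(Z+D_t)}2-\tanh\frac{\beta(Z-D_t)}2\Big)\Big].
\]
As $Z$ is a sum of fewer than $W$ terms, the Berry--Esseen theorem gives $\Pr(|Z|\le C)\ge c/\sqrt W$ for a large enough $C$.
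The integrand on the right is nonnegative, and it is at least $c$ on $\{|Z|\le C,\,|D_t|\ge1\}$.
Summing over $t$ bounds the mean.

For the variance, combine the subsequences into groups of $\max\{1,\lfloor B/S\rfloor\}$ consecutive ones, with a shorter last group if necessary.
Each group lies inside the window of each of its members.
Fix a group, and condition on the $D_t$ outside it and on the unordered values inside it.
This fixes the window sums of its members.
Its contribution to $U$ is then $\sum_ta_tD_t$, where the $a_t\in[-1,1]$ are constants and the $D_t$ are in uniformly random order.
The conditional second moment is at most
\[
\sum_tD_t^2+\Big|\sum_{s\ne t}D_sD_t\Big|\le2\sum_tD_t^2+\Big(\sum_tD_t\Big)^2.
\]
The mean of this bound is $C$ times the length of the group.

Every group but the last has length at least $B/2$, and each contribution depends only on the data within distance $B$ of its group.
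So contributions from groups at least six positions apart are independent.
Hence $\Var U\le CT$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Let $X=\int_0^{w_1}\cE(w)(w+\delta)^{-2}dw$.
Then $\E X\le\epsilon/\delta$, so $\Pr(X>1/720)\le720\,\epsilon/\delta$.
Suppose that $X\le1/720$.
There is $w'\in[0,\delta/4]$ with $f(w')\le4/\delta$.
For $w\ge\delta/2$ we have $w'\le w/2$ and $w+\delta\le3w$, so
\[
\log\frac{f(w)}{f(w')}\le T\Big(-\frac{3w^2}{80}+9w^2X\Big)\le-\frac{Tw^2}{40}.
\]
Integrating gives $\int_{\delta/2}^{w_1}f\le C/(\delta\sqrt T)$.
When $X>1/720$, we bound the integral by $1$.
\end{proof}

\end{document}
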